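# Sliced average variance estimation with weak signals: minimax rate and a reduction from tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to estimate the central subspace under the conditions of sliced average variance estimation (SAVE), and how many are needed to do so quickly. The predictor is $d$-dimensional, standardized, and sub-Gaussian within each of $H$ balanced slices. The structural dimension is fixed. The nonzero eigenvalues of the SAVE matrix have a small order $\lambda$, with $e^{-\sqrt d}\le\lambda\le H^{-1/2}$. We show that the minimax risk is of order $\min\{1,\ d/(n\lambda)+dH/(n\lambda)^2\}$, and that a recursive estimator attains it once $n\ge Cd\sqrt H/\lambda$.

We then reduce tensor PCA to this problem. Suppose that $H$ and $1/\lambda$ are powers of $d$ and that $\lambda\sqrt H$ is polynomially small. Under the tensor PCA conjecture, no polynomial-time method improves the exponent of $d\sqrt H/\lambda$, even for a single index. For still weaker signals, the reduction also applies to exactly Gaussian predictors and to higher generative exponents.

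## 1. Introduction

Let $Y$ be a response and $X$ a $d$-dimensional predictor with mean zero and covariance $I_d$. Sufficient dimension reduction seeks the smallest subspace whose orthogonal projector $P$ satisfies
$$Y\perp\!\!\!\perp X\mid PX. \tag{1.1}$$
This is the central dimension-reduction (CDR) space [5]. Sliced inverse regression (SIR) [16] estimates it from $\mathbb E(X\mid Y)$. SAVE [6] uses the matrix $\Lambda=\mathbb E\{I_d-\mathrm{cov}(X\mid Y)\}^2$, and so detects symmetric dependence that SIR misses. Zhu and Zhu [26] gave a kernel version of SAVE. Nkou [20] made it recursive by stochastic approximation, in order to save computing time without losing accuracy. That work keeps the dimension and the law fixed. It raises a broader question: what accuracy is possible under the SAVE conditions, and can a fast method reach it?

For SIR, under a stability condition on the slices, the minimax rate is known and SIR itself attains it [18]. SAVE is much more sensitive to the number of slices [17]. We find that its answer is different.

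Let $H$ be the number of slices and $\lambda$ the order of the nonzero eigenvalues of the sliced matrix. We assume a fixed structural dimension, balanced sub-Gaussian slices, and a small $\lambda$ with $e^{-\sqrt d}\le\lambda\le H^{-1/2}$. Then:

- Consistent estimation is possible exactly when $n\lambda\gg d+\sqrt{dH}$, and we determine the minimax risk up to constants.
- A recursive estimator attains that risk when $n\lambda\ge Cd\sqrt H$.
- Suppose that the parameters are powers of $d$ and that $\lambda\sqrt H$ is polynomially small. For a single index, any polynomial-time method working polynomially below $n\lambda=d\sqrt H$ would refute the tensor PCA conjecture.

Under that conjecture, speed therefore costs a factor of about $\sqrt{\min(d,H)}$ in sample size. No sparsity is involved. The gap also occurs for Lipschitz inverse regression curves when $\lambda$ is a negative power of $d$.

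The closest earlier work concerns Gaussian index models with a fixed link. There, efficient methods need about $d^{k/2}$ observations, where $k$ is the generative exponent [7, 8]. These lower bounds hold for statistical queries or low-degree polynomials, and the analogy with tensor PCA is emphasized in both papers. SAVE corresponds to $k=2$, where a fixed link gives no polynomial gap and sharp spectral thresholds are known [14, 19]. Lattice-based hardness is known for highly oscillating periodic links [22]. Gaps of the type found here are known for tensor SVD [25] and multilayer networks [15]; see also [1] for common subspaces.

To our knowledge, no reduction from tensor PCA to index models was available. Ours applies to all polynomial-time algorithms. For sufficiently weak signals it also yields the exponent $k/2$ for every $k\ge3$. Our hardness results are conditional on the conjecture, and they do not cover signals of constant strength.

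Several ingredients are borrowed. Differencing within slices goes back to [13], and removing diagonal terms to [7, 17]. The form of our rate is familiar from singular subspace estimation [4]. Linear contraction followed by fresh Gaussian noise is used in the reductions of [2], and partial traces of tensors are used in [11].

Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to smooth links. The proofs occupy Section 5, except for the reduction itself, which is constructed in Section 6.

## 2. Recursive sliced average variance estimation

Let $Y$ take values in $[0,1)$, and put $S_h=[(h-1)/H,h/H)$ for $1\le h\le H$. This includes a categorical response with $H$ classes. The two usual conditions for SAVE are
$$\mathbb E(X\mid PX)=PX,\qquad \mathrm{cov}(X\mid PX)=I_d-P. \tag{2.1}$$
Define
$$G_h=\mathrm{cov}(X\mid Y\in S_h)-I_d,\qquad \Lambda_H=\frac1H\sum_{h=1}^HG_h^2 .$$
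By (1.1) and (2.1), $\mathrm{cov}(X\mid Y\in S_h)=\mathrm{cov}(PX\mid Y\in S_h)+I_d-P$. Hence
$$G_h=PG_hP. \tag{2.2}$$

Let $N$ be the rank of $P$, and let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample. Put $m=\lfloor n/(32H)\rfloor$. In slice $h$, arrange the first $8m$ observations in consecutive pairs and form the differences $\xi=(X_i-X_{i'})/\sqrt2$. Divide these into four groups of size $m$. In each group run the recursion
$$A_i=(1-\gamma_i)A_{i-1}+\gamma_i(\xi_i\xi_i^T-I_d),\qquad \gamma_i=1/i .$$
This gives four independent unbiased estimators $A_h^{(1)},\dots,A_h^{(4)}$ of $G_h$.

The first two define
$$\widehat\Lambda=\frac1{2H}\sum_{h=1}^H\big(A_h^{(1)}A_h^{(2)}+A_h^{(2)}A_h^{(1)}\big).$$
The other two improve a pilot estimate. For a $d\times N$ matrix $V$ with orthonormal columns, put
$$M(V)=\frac1H\sum_{h=1}^HA_h^{(4)}V\,V^TA_h^{(3)}V ,$$
and let $\widehat P(V)$ be a projector of rank $N$ whose range contains the columns of $M(V)$.

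The **recursive estimator** $\widehat P_n$ is $\widehat P(V)$, where $V$ consists of eigenvectors for the $N$ largest eigenvalues of $\widehat\Lambda$. If $m=0$, or if some slice has fewer than $8m$ observations, we return an arbitrary projector of rank $N$. The data are read once, at a cost of $O(d^2)$ per observation. The final calculation costs $O(Hd^3)$.

## 3. Assumptions and main results

Fix $N\ge1$, $\kappa\ge2$ and $L\ge2$.

**A1.** The predictor is standardized. The CDR space exists and has dimension $N$, and its projector $P$ satisfies (2.1).

**A2.** For every $h$, $\mathbb P(Y\in S_h)\ge1/(2H)$. For all $u\in\mathbb R^d$,
$$\mathbb E\big[\exp\{u^T(X-\mathbb E(X\mid Y\in S_h))\}\,\big|\,Y\in S_h\big]\le e^{L|u|^2/2}.$$

**A3.** $\lambda P\preceq\Lambda_H\preceq\kappa\lambda P$.

**A4.** $d\ge N+2$, $H\ge2N$, and $e^{-\sqrt d}\le\lambda\le\min(\lambda_0,H^{-1/2})$, where $\lambda_0>0$ is a small constant depending on $N$.

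Let $\mathcal M$ be the class of laws satisfying A1–A3, and put
$$\rho_n=\frac d{n\lambda}+\frac{dH}{(n\lambda)^2}.$$
Positive constants $c,C$ depend only on $N,\kappa,L$ and on any exponents fixed in the statement. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 1.** *Under A4, for every $n\ge1$,*
$$c\min(1,\rho_n)\le\inf_{\widehat P}\sup_{\mathcal M}\mathbb E\|\widehat P-P\|_F^2\le C\min(1,\rho_n).$$
*The lower bound holds even within the subclass where $X\sim\mathcal N(0,I_d)$.*

The upper bound uses an exhaustive search. With more observations, the search is unnecessary.

**Theorem 2.** *Under A4, there is a constant $C_0$ such that $n\lambda\ge C_0d\sqrt H$ implies*
$$\sup_{\mathcal M}\mathbb E\|\widehat P_n-P\|_F^2\le C\rho_n .$$

In tensor PCA of order $p$ [21], one observes
$$\mathbf T=\beta u^{\otimes p}+\mathbf W\in(\mathbb R^q)^{\otimes p}, \tag{3.1}$$
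where $u$ is uniform on $\{\pm q^{-1/2}\}^q$ and $\mathbf W$ has independent standard normal entries. Polynomial-time recovery is possible when $\beta^2$ exceeds $q^{p/2}$ by logarithmic factors [12]. The following conjecture is standard; see [2, 3, 10] for evidence.

**Conjecture T.** *For every $p\ge3$ and $\delta>0$, if $\beta^2=q^{p/2-\delta}$, then every randomized polynomial-time algorithm returning a unit vector $\widehat u$ satisfies $\liminf_{q\to\infty}\mathbb E(\widehat u^Tu)^2=0$.*

Computation is in real arithmetic, with elementary functions and Gaussian and uniform sampling. For the next two theorems, $N=1$, $P=vv^T$, and
$$H=2\lceil d^\eta\rceil,\qquad\lambda=d^{-\alpha},\qquad n=\lceil d^\nu\rceil, \tag{3.2}$$
with fixed exponents. An estimator $\widehat v$ of unit length **finds the index** in a class if
$$\liminf_{d\to\infty}\ \inf\ \mathbb E(\widehat v^Tv)^2>0,$$
where the infimum is over the class. This is weaker than uniform consistency.

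**Theorem 3.** *Assume Conjecture T. Let $\eta>0$ and $\alpha>\eta/2$. If*
$$\nu<\alpha+1+\eta/2,$$
*then no polynomial-time estimator finds the index in $\mathcal M$.*

Let $He_j$ be the monic Hermite polynomials. Let $\mathcal G_k$ be the class of laws for which $X\sim\mathcal N(0,I_d)$, $Y$ is uniform, $Y\perp\!\!\!\perp X\mid v^TX$, and
$$\mathbb E\{He_j(v^TX)\mid Y\}=0\quad(1\le j<k),\qquad
\lambda\le\frac1H\sum_h\big[\mathbb E\{He_k(v^TX)\mid Y\in S_h\}\big]^2\le2\lambda .$$
These laws have generative exponent $k$.

**Theorem 4.** *Assume Conjecture T. Let $k\ge2$, $\eta\ge0$, $k+\eta>2$ and $\alpha>(k+\eta)/2$. If*
$$\nu<\alpha+(k+\eta)/2,$$
*then no polynomial-time estimator finds the index in $\mathcal G_k$. For $k=2$, this holds in $\mathcal G_2\cap\mathcal M$. For $\eta=0$, it holds even when the law of $Y$ given $v^TX$ is known, and only the conjecture of order $p=k$ is used.*

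**Remark 1.** For $\eta>0$ and $\alpha>\eta/2$, consider the nonempty interval
$$\max\{1,(1+\eta)/2\}<\nu-\alpha<1+\eta/2 .$$
In it the minimax risk tends to zero, but under Conjecture T no polynomial-time estimator finds the index. Above it, the recursive estimator is minimax.

**Remark 2.** The obstacle is the unknown link. If the numbers $g_h=v^TG_hv$ were given, the leading eigenvector of $\sum_hg_hA_h^{(1)}$ would be consistent throughout this interval. This follows from Lemma 5.1(c) with $D_h=g_hI_d$.

## 4. Application to smooth links

Kernel versions of SAVE assume smoothness rather than a given number of slices. Let $\mathcal H_s$ be the class of laws satisfying A1 and the following conditions:

- The density of $Y$ on $[0,1)$ lies between $1/2$ and $2$.
- The exponential bound in A2 holds conditionally on $Y=y$.
- The functions $\mathbb E(X\mid Y=y)$ and $\mathrm{cov}(X\mid Y=y)$ are $s$-Hölder with constant $L$, in Euclidean and operator norm respectively.
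- The unsliced matrix satisfies $\lambda P\preceq\Lambda\preceq\kappa\lambda P$.

**Corollary 1.** *Let $1/4<s\le1$ and $\lambda=d^{-\alpha}$ with $\alpha>0$. For large $d$, the following hold.*

*(i) The minimax risk over $\mathcal H_s$ is of order*
$$\min\Big\{1,\ \frac d{n\lambda}+\frac d{n^2\lambda^{2+1/(2s)}}\Big\}.$$

*(ii) The recursive estimator, with $H$ a suitable multiple of $\lambda^{-1/(2s)}$, attains this rate when $n\ge Cd\lambda^{-1-1/(4s)}$.*

*(iii) Assume Conjecture T, $N=1$, and $n=\lceil d^\nu\rceil$ with $\nu<1+\alpha+\alpha/(4s)$. Then no polynomial-time estimator finds the index in $\mathcal H_s$. If $\alpha>4s/(4s-1)$, this remains true for Gaussian predictors.*

The table gives the thresholds for a single index and Lipschitz curves ($s=1$). Its entries follow from the corollary; we report no simulations.

| $\lambda$ | Sample size, any method | Sample size, polynomial time (under Conjecture T) | Hardness covers Gaussian $X$ |
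|---|---|---|---|
| $d^{-1}$ | $d^2$ | $d^{9/4}$ | not proved |
| $d^{-2}$ | $d^3$ | $d^{7/2}$ | yes |
| $d^{-4}$ | $d^{11/2}$ | $d^6$ | yes |

## 5. Proofs

### 5.1. Preliminary results

For the upper bounds we may assume that $\rho_n$ is below a small constant, since the loss is at most $2N$. Put $\zeta=n\lambda/\sqrt H$. By A4,
$$n/H\ge\zeta\ge\sqrt{d/\rho_n},\qquad m\ge n/(64H),\qquad\log H\le2\sqrt d. \tag{5.1}$$

Extend the sample to an infinite sequence, so that all $A_h^{(r)}$ are defined. The matrices $W_h^{(r)}=A_h^{(r)}-G_h$ are then independent and centred. By Chernoff's bound and (5.1), the extension is needed with probability at most
$$He^{-n/(16H)}\le e^{-\zeta/32}\le C\zeta^{-2}\le C\rho_n .$$
It therefore suffices to study the extended estimator. Note also that $\|G_h\|\le L$ by A2.

**Lemma 5.1.** *Fix $r$ and write $W_h=W_h^{(r)}$.*

*(a) For unit vectors $u,u'$ and $y>0$,*
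$$\mathbb P(|u^TW_hu'|>y)\le2e^{-cm\min(y^2,y)}.$$
*Moreover $\mathbb E(u^TW_hu')^2\le C/m$, and hence $\mathbb E|W_hu|^2\le Cd/m$.*

*(b) For $t\ge d$, $\|W_h\|\le C(\sqrt{t/m}+t/m)$ with probability at least $1-2e^{-t}$.*

*(c) For $t\ge d$ and deterministic $d\times d$ matrices $D_h$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1H\sum_hW_hD_h\Big\|\le C\sqrt{\frac tn}\,\Big\|\frac1H\sum_hD_h^TD_h\Big\|^{1/2}+C\,\frac tn\max_h\|D_h\| .$$

**Proof.** Each $\xi$ is centred and sub-Gaussian, so $(u^T\xi)(\xi^Tz)$ has sub-exponential norm at most $C|z|$. Bernstein's inequality [24, Section 2.8] gives (a). Taking $z=D_hu'$, it also bounds $|u^T(H^{-1}\sum_hW_hD_h)u'|$ by the right side of (c), with probability at least $1-2e^{-6t}$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^d$, gives (c). The same argument for one slice gives (b). $\square$

**Lemma 5.2.** *If $V$ is independent of the matrices $A_h^{(3)},A_h^{(4)}$, then*
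$$\mathbb E\|\widehat P(V)-P\|_F^2\le C\rho_n+2N\,\mathbb P\{\|VV^T-P\|>1/(4\kappa)\}.$$

**Proof.** Condition on a $V$ with $\|VV^T-P\|\le1/(4\kappa)$. By (2.2),
$$M_0=\frac1H\sum_hG_hVV^TG_hV=\Lambda_HV+\frac1H\sum_hG_h(VV^T-P)G_hV .$$
The smallest singular value of $\Lambda_HV$ is at least $3\lambda/4$. The last term has norm at most $\|\Lambda_H\|/(4\kappa)\le\lambda/4$. Thus $M_0$ has the same range as $P$, and its pseudo-inverse satisfies $\|M_0^+\|\le2/\lambda$.

Put $R_h=V^TA_h^{(3)}V$. Then
$$E:=M(V)-M_0=\frac1H\sum_hG_hV(V^TW_h^{(3)}V)+\frac1H\sum_hW_h^{(4)}VR_h .$$
We have $H^{-1}\sum_h\|G_h\|_F^2=\operatorname{tr}\Lambda_H\le C\lambda$. Independence and Lemma 5.1(a) give
$$\mathbb E\|E\|_F^2\le\frac{C\lambda}n+\frac{Cd}n\Big(\lambda+\frac1m\Big)\le C\lambda^2\rho_n .$$

Finally, $P=M_0M_0^+$ and $(I_d-\widehat P(V))M(V)=0$. Therefore
$$\|\widehat P(V)-P\|_F^2=2\|(I_d-\widehat P(V))EM_0^+\|_F^2\le8\|E\|_F^2/\lambda^2.\qquad\square$$

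All lower bounds use the following functions. Given integers $J,\ell\ge1$ with $2\ell J\le H$, let $B_1,\dots,B_J$ be the first $J$ blocks of $2\ell$ consecutive slices. Put $\omega(y)=\sin(\pi Hy/\ell)$. For $\varepsilon\in\{\pm1\}^J$, let $w_\varepsilon=\varepsilon_j\omega$ on $B_j$, and $w_\varepsilon=0$ outside the blocks. Then
$$\int w_\varepsilon=0,\qquad|w_\varepsilon(y)-w_\varepsilon(y')|\le\pi(H|y-y'|)^s\quad(0<s\le1). \tag{5.2}$$
Let $\bar w_h$ be the mean of $w_\varepsilon$ on $S_h$. The numbers $\Omega=H^{-1}\sum_h\bar w_h^2$ and $\Omega'=\int w_\varepsilon^2$ do not depend on $\varepsilon$. Jensen's inequality on each half-block gives
$$8\ell J/(\pi^2H)\le\Omega\le\Omega'\le1. \tag{5.3}$$

Write $\varphi_d$ for the standard Gaussian density and $Z$ for a standard normal variable. Any symmetric density bounded by $\frac32\varphi_d$ satisfies the exponential bound in A2, because
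$$\mathbb E\cosh(u^TX)\le1+\tfrac32(e^{|u|^2/2}-1)\le e^{3|u|^2/4}. \tag{5.4}$$
In all the laws constructed below, $X$ has a positive density, so the CDR space exists [5, Chapter 6].

The next lemma is the reduction. It does not use Conjecture T, and it is proved in Section 6.

**Lemma 5.3.** *Fix integers $k\ge2$, $a\ge1$, $b\ge0$, and put $p=ka+b$. Let $d=q^a$, $J=q^b\le H/2$ and $\ell=\lfloor H/(2J)\rfloor$. Suppose that $n,H$ are bounded by powers of $d$, that $\theta\le d^{-c}$ for some $c>0$, and that*
$$\theta^2(n+Jd^{k-1}\log d)=o(\beta^2). \tag{5.5}$$
*Put $v=u^{\otimes a}$ and $\varepsilon=\sqrt J\,u^{\otimes b}$. In each case below, a randomized polynomial-time map takes the tensor (3.1) to $n$ pairs $(X_i,Y_i)$. Uniformly in $u$, their joint law is within total variation $o(1)$ of an i.i.d. sample from the stated law.*

*(a) Suppose $k=2$, $b$ is even and $\theta^2\sqrt J\le1$. Then $Y$ is uniform and*
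$$X\mid Y=y\ \sim\ \mathcal N\big(0,I_d+g(y)vv^T\big),$$
*where $g=t+t^2/2$, $t=\theta w_\varepsilon-\tau$ and $\tau=1-(1-\theta^2\Omega')^{1/2}$.*

*(b) Suppose $n\theta^4\log^{4k}d\to0$. Then $(X,Y)$ has density*
$$\varphi_d(x)\{1+\theta w_\varepsilon(y)\phi_k(v^Tx)\}.$$
*Here $\phi_k$ depends only on $k$ and $d$, has the parity of $k$, and is bounded by $\log^kd$. It satisfies $\mathbb E\phi_k(Z)Z^j=0$ for $0\le j<k$, and $\mathbb E\phi_k(Z)Z^k\to c_k:=k!\,k^{-k/2}$.*

### 5.2. Proof of Theorem 1

**Step 1. Estimation of one quadratic form.** Fix unit vectors $u,u'$ and put $g_h=u^TG_hu'$. Let $a_h$ and $b_h$ be $u^TA_h^{(1)}u'$ and $u^TA_h^{(2)}u'$, each clipped to $[-2L,2L]$. Define
$$\widehat q(u,u')=\frac1H\sum_ha_hb_h .$$

Since $|a_h-g_h|\le\min(|u^TW_h^{(1)}u'|,3L)$, Lemma 5.1(a) shows that $a_h-\mathbb Ea_h$ has sub-Gaussian norm at most $C/\sqrt m$. The same holds for $b_h$. Clipping occurs only when $|u^TW_hu'|>L$, so the common mean $\mu_h$ satisfies $|\mu_h-g_h|\le Ce^{-cm}$. By (5.1) and A4, this is at most an arbitrarily small multiple of $\sqrt\lambda$ when $\rho_n$ is small enough. Also $H^{-1}\sum_hg_h^2\le\kappa\lambda$.

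Expand $a_hb_h$ around $\mu_h$. Apply Hoeffding's inequality to the linear terms and Bernstein's inequality to the centred products. With probability at least $1-6e^{-t}$,
$$\Big|\widehat q(u,u')-\frac1H\sum_h\mu_h^2\Big|\le C\Big(\sqrt{\frac{t\lambda}n}+\frac{\sqrt{tH}+t}n\Big).$$
For $t=c_1d/\rho_n$ with $c_1\le1$, the right side is at most $C\sqrt{c_1}\lambda$. Consequently, for any fixed $\delta>0$, we can choose $c_1$ so that, for small $\rho_n$,
$$\mathbb P\Big\{\Big|\widehat q(u,u')-\frac1H\sum_hg_h^2\Big|>\frac{\delta\lambda}{N^2}\Big\}\le6e^{-c_1d/\rho_n}. \tag{5.6}$$

**Step 2. The upper bound.** For $V=(v_1,\dots,v_N)$ with orthonormal columns, put
$$Q(V)=\frac1H\sum_h\|V^TG_hV\|_F^2,\qquad\widehat Q(V)=\sum_{i,j}\widehat q(v_i,v_j).$$
If $VV^T=P$, then $Q(V)=\operatorname{tr}\Lambda_H$. In general, A3 gives
$$\operatorname{tr}\Lambda_H-Q(V)\ge\operatorname{tr}\{(I_d-VV^T)\Lambda_H\}\ge\tfrac\lambda2\|VV^T-P\|_F^2 .$$
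Moreover, $|Q(V)-Q(V')|\le4\|V-V'\|\operatorname{tr}\Lambda_H$.

Let $V$ maximize $\widehat Q$ over a $\delta$-net of such matrices, of size at most $(3/\delta)^{dN}$. By (5.6) and a union bound, for small $\rho_n$ we have $|\widehat Q-Q|\le\delta\lambda$ on the net, except with probability at most $e^{-c_1d/(2\rho_n)}\le C\rho_n$. On this event,
$$\|VV^T-P\|_F^2\le(8N\kappa+4)\delta .$$
Choose $\delta$ so that the right side is at most $(4\kappa)^{-2}$. Lemma 5.2 gives the upper bound.

**Step 3. A family of Gaussian models.** From now on $n$ is arbitrary. Take $\ell=1$, $J=\lfloor H/(2N)\rfloor$, and
$$\phi(z)=\tfrac12(e^{-1/2}-\cos z).$$
This function is even, with $|\phi|\le1$, $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)Z^2=c_\phi:=e^{-1/2}/2$.

For $2\le r\le N$, let $w^{(r)}$ equal $\omega$ on the $r$th group of $2J$ slices, and zero elsewhere. For a unit vector $v$ orthogonal to the coordinate vectors $e_2,\dots,e_N$, let $\mathbb P_{v,\varepsilon}$ have density
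$$\varphi_d(x)\Big\{1+\theta w_\varepsilon(y)\phi(v^Tx)+\theta\sum_{r=2}^Nw^{(r)}(y)\phi(e_r^Tx)\Big\}.$$
At each $y$, at most one perturbation is nonzero. The predictor is standard Gaussian and the response is uniform. With $P=vv^T+\sum_{r\ge2}e_re_r^T$, we have $\Lambda_H=c_\phi^2\theta^2\Omega P$.

Choose $\theta$ so that $\Lambda_H=\lambda P$. By (5.3), $\theta^2\asymp\lambda$, and $\theta\le1/2$ if $\lambda_0$ is small. Since $X$ is Gaussian, (2.2) applies to the CDR space, which is therefore the range of $P$. By (5.4), these laws belong to $\mathcal M$.

**Step 4. Divergences after averaging over the signs.** Let $\overline{\mathbb P}_v$ be the average of $\mathbb P_{v,\varepsilon}^{\otimes n}$ over $\varepsilon$. For $z=v^Tv'\in[0,1]$ and Gaussian $X$,
$$K(z):=\mathbb E\,\phi(v^TX)\phi(v'^TX)=\frac{\cosh z-1}{4e}.$$
Thus $0\le K(z)\le K(1)\le1$ and $K(1)-K(z)\le|v-v'|^2$. Convexity and the inequality $\mathrm{KL}\le\chi^2$ give
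$$\mathrm{KL}(\overline{\mathbb P}_v\|\overline{\mathbb P}_{v'})\le Cn\lambda|v-v'|^2. \tag{5.7}$$

We improve this bound when $n\lambda\le H$. Given the responses, the blocks are independent, and only $B_1,\dots,B_J$ involve $v$. Suppose $B_j$ contains $n_j$ observations, and put $f_i=\theta\omega(Y_i)\phi(v^Tx_i)$. The density of this block relative to Gaussian measure is
$$L_v=\tfrac12\Big\{\prod_i(1+f_i)+\prod_i(1-f_i)\Big\}=\sum_{|A|\text{ even}}\ \prod_{i\in A}f_i .$$
The arithmetic-geometric mean inequality gives
$$L_v\ge(1-\theta^2)^{n_j/2}\ge(1+\theta^2)^{-n_j}.$$
Products indexed by different sets $A$ are orthogonal. Hence, in $L^2$ of Gaussian measure,
$$\|L_v-L_{v'}\|_2^2\le2\sum_{l\ge2}\binom{n_j}l\theta^{2l}\,l\,|v-v'|^2
\le2n_j(n_j-1)\theta^4(1+\theta^2)^{n_j}|v-v'|^2 .$$

The divergence of the block is therefore at most $2n_j(n_j-1)\theta^4(1+\theta^2)^{2n_j}|v-v'|^2$. As $n_j$ is binomial with parameters $n$ and $2/H$,
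$$\mathbb E\,n_j(n_j-1)(1+\theta^2)^{2n_j}\le C(n/H)^2e^{6n\theta^2/H}\le C(n/H)^2 .$$
Summing over the blocks gives the bound $C(n\lambda)^2|v-v'|^2/H$. Together with (5.7), this shows that for every $n$,
$$\mathrm{KL}(\overline{\mathbb P}_v\|\overline{\mathbb P}_{v'})\le C\,\frac d{\rho_n}|v-v'|^2. \tag{5.8}$$

**Step 5. The lower bound.** The unit sphere of $\operatorname{span}(e_{N+1},\dots,e_d)$ contains a $1/2$-separated set of size $D\ge4$, with $\log D\ge cd$. For each $u$ in this set, take $v=\sqrt{1-\delta^2}\,e_1+\delta u$, where $\delta^2=c_2\min(1,\rho_n)$.

For small $c_2$, (5.8) bounds all pairwise divergences by $\frac14\log D$. The corresponding projectors are at squared Frobenius distance at least $\delta^2/4$. By Fano's inequality, any test among the mixtures errs with probability at least $1/4$. The minimax risk is therefore at least $c\delta^2$. $\square$

### 5.3. Proof of Theorem 2

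Here $\zeta\ge C_0d$. Put $t=c_1\zeta$, where $c_1\le1$ is a small constant chosen below, and take $C_0$ large enough that $t\ge4d$. By (5.1), $t\le64m$ and $\log H\le t/2$. Lemma 5.1(b) gives $\max_h\|W_h^{(2)}\|\le C\sqrt{t/m}$, except with probability $2e^{-t/2}$. On this event,
$$\max_h\|A_h^{(2)}\|\le C,\qquad\Big\|\frac1H\sum_h(A_h^{(2)})^2\Big\|\le C\Big(\lambda+\frac{tH}n\Big).$$

The matrix $\widehat\Lambda-\Lambda_H$ is the symmetric part of
$$\frac1H\sum_hW_h^{(1)}A_h^{(2)}+\frac1H\sum_hW_h^{(2)}G_h .$$
Apply Lemma 5.1(c) to both sums, conditioning on the $A_h^{(2)}$ in the first. Except with probability $6e^{-t/2}$,
$$\|\widehat\Lambda-\Lambda_H\|\le C\Big(\sqrt{\frac{t\lambda}n}+\frac{t\sqrt H}n\Big)\le C\sqrt{c_1}\,\lambda .$$

Choose $c_1$ so that the last bound is at most $\lambda/(8\kappa)$. The Davis–Kahan inequality then gives $\|VV^T-P\|\le1/(4\kappa)$. Since $e^{-t/2}\le C\zeta^{-2}\le C\rho_n$, Lemma 5.2 completes the proof. $\square$

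### 5.4. Proof of Theorems 3 and 4

For Theorem 3, set $k=2$.

**Step 1. Choice of the tensor.** If $\eta>0$, choose $a$ and a positive even $b$ such that $\eta'=b/a\le\eta$ and $\nu-\alpha<(k+\eta')/2$. If $\eta=0$, take $a=1$, $b=0$ and $\eta'=0$. In both cases $p=ka+b\ge3$.

The assumptions of either theorem imply $\alpha>(k+\eta')/2-1$. We can therefore choose $\sigma$ with
$$\max(\nu-\alpha,\ \eta'+k-1-\alpha)<\sigma<(k+\eta')/2 .$$
Let $d=q^a$ and $\beta^2=d^\sigma$. Then $\beta^2=q^{p/2-\delta}$ for some $\delta>0$. Condition (5.5) holds whenever $\theta^2\asymp\lambda$. Since $\ell\ge H/(4J)$, (5.3) gives $\Omega\ge2/\pi^2$.

**Step 2. The generated laws belong to the class.** For Theorem 3, take $\theta^2=3\lambda/(2\Omega)$. Since $\alpha>\eta/2$, we have $\theta^2\sqrt J\to0$, so Lemma 5.3(a) applies. The definition of $\tau$ gives
$$2\int g=(1-\tau)^2+\theta^2\Omega'-1=0 .$$
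Thus $\mathrm{cov}(X)=I_d$ exactly. The component of $X$ orthogonal to $v$ is standard Gaussian and independent of $(v^TX,Y)$, while $Y$ is not independent of $X$. This proves A1. Assumption A2 holds because $|g|\le1$. Finally, $g=\theta w_\varepsilon+O(\theta^2)$ uniformly, so
$$\Lambda_H=(\tfrac32+o(1))\lambda\,vv^T .$$
This proves A3 for large $d$.

For Theorem 4, take $\theta^2=3\lambda/(2c_k^2\Omega)$. The assumptions give $\nu<2\alpha$, so Lemma 5.3(b) applies. The resulting law has a Gaussian predictor and a uniform response. Its conditional Hermite moments of orders $1,\dots,k-1$ vanish, and
$$\mathbb E\{He_k(v^TX)\mid Y\}=(c_k+o(1))\,\theta w_\varepsilon(Y).$$
It therefore belongs to $\mathcal G_k$ for large $d$. For $k=2$, (5.4) shows that it also belongs to $\mathcal M$. For $\eta=0$, we have $J=1$ and $\varepsilon=1$, so the link is known.

**Step 3. Recovery of the spike.** Suppose that a polynomial-time estimator finds the index. Apply it to the output of Lemma 5.3. For large $q$, we obtain $\mathbb E(\widehat v^Tu^{\otimes a})^2\ge c$.

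Reshape $\widehat v$ as a $q\times q^{a-1}$ matrix $\widehat M$. Choose one column with probability equal to its squared length, and normalize it to obtain $\widehat u$. Then
$$\mathbb E\{(\widehat u^Tu)^2\mid\widehat v,u\}=|\widehat M^Tu|^2\ge(\widehat v^Tu^{\otimes a})^2 .$$
Thus $\liminf_q\mathbb E(\widehat u^Tu)^2>0$, which contradicts Conjecture T. $\square$

### 5.5. Proof of Corollary 1

Let $H=\lceil C\lambda^{-1/(2s)}\rceil$ with $C$ large. For $y\in S_h$, the law of total covariance gives
$$\|G_h-\{\mathrm{cov}(X\mid Y=y)-I_d\}\|\le LH^{-s}+L^2H^{-2s}\le\sqrt\lambda/2 .$$
The triangle inequality in $L^2$ and the bounds on the density of $Y$ yield
$$(\lambda/8)P\preceq\Lambda_H\preceq5\kappa\lambda P .$$
By Hoeffding's lemma, A2 holds with constant $L+L^2$. Since $s>1/4$, A4 holds for large $d$. Theorems 1 and 2 now give the upper bound in (i), and (ii).

For the lower bounds, use the same laws as above, calibrating $\theta$ with $\Omega'$ in place of $\Omega$. Their conditional means vanish. By (5.2), their conditional covariances have Hölder constant at most $C\sqrt\lambda\,H^s$.

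For (i), take $H=\lfloor c\lambda^{-1/(2s)}\rfloor$ with $c$ small. For (iii), take $\eta<\alpha/(2s)$ sufficiently close to $\alpha/(2s)$. Then $\alpha>\eta/2$, as Theorem 3 requires. If $\alpha>4s/(4s-1)$, then also $\alpha>1+\eta/2$, as Theorem 4 requires. $\square$

## 6. Proof of Lemma 5.3

We use the tensor as an array of regression coefficients and apply it to predictors that we generate ourselves. This correlates the noise across observations. We remove that correlation exactly by adding fresh noise. Throughout, $u$ is fixed.

**Step 1. Reshaping and Gaussian contraction.** Use $b$ of the tensor indices as a label $j\le J$, and arrange the others into a $d\times d^{k-1}$ matrix. This gives
$$T_j=\mu\,\varepsilon_j\,v\,(v^{\otimes(k-1)})^T+\mathbf W_j,\qquad\mu=\beta/\sqrt J,$$
where all noise entries are independent and standard normal.

Let $\mathcal L$ be a linear map with $\|\mathcal L\|\le1$, and let $\mathbf W'$ be a fresh standard Gaussian vector. Then
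$$\mathcal L\mathbf T+(I-\mathcal L\mathcal L^*)^{1/2}\mathbf W'\ \sim\ \mathcal N\big(\mathcal L(\beta u^{\otimes p}),I\big). \tag{6.1}$$
A Cholesky factor may replace the square root. All dimensions below are polynomial in $q$, so (6.1) can be sampled in polynomial time.

**Step 2. A map of small norm.** Independently of $\mathbf T$, draw independent uniform variables $Y_i$ and standard Gaussian vectors $X_i^{(1)},\dots,X_i^{(k-1)}$, for $i\le n$. Put
$$F_i=X_i^{(1)}\otimes\cdots\otimes X_i^{(k-1)},$$
so that $\mathbb EF_iF_i^T=I$. Define a linear map into $(\mathbb R^d)^n$ by
$$(\mathcal L_1\mathbf T)_i=\frac\theta\mu\,\omega(Y_i)\,T_jF_i\qquad\text{if }Y_i\in B_j,$$
and by zero if $Y_i$ lies in no block. Then
$$\|\mathcal L_1\|^2\le\frac{\theta^2}{\mu^2}\max_j\Big\|\sum_{i:Y_i\in B_j}F_iF_i^T\Big\| .$$

We use the matrix Chernoff inequality [23]. For independent positive semidefinite $D\times D$ matrices $A_i$ of norm at most $R$, it gives
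$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|\ge y\Big)\le D\,2^{-y/R}\qquad\text{for }y\ge2e\Big\|\sum_i\mathbb EA_i\Big\| .$$
Except with probability $nke^{-d/2}$, all the generated vectors have squared length at most $4d$. Apply the inequality after this truncation, with $R=(4d)^{k-1}$. Each block has length at most $1/J$. A union bound shows that, with probability $1-o(1)$,
$$\max_j\Big\|\sum_{i:Y_i\in B_j}F_iF_i^T\Big\|\le C\Big(\frac nJ+d^{k-1}\log d\Big),\qquad
\Big\|\sum_{i\le n}F_iF_i^T\Big\|\le C(n+d^{k-1}\log d). \tag{6.2}$$
On this event, (5.5) gives $\|\mathcal L_1\|=o(1)$.

If the map used in (6.1) has norm greater than one, we return arbitrary data. The event (6.2) does not depend on $u$, so this costs $o(1)$ in total variation, uniformly in $u$.

**Step 3. Proof of (a).** Here $F_i=X_i^{(1)}$. Using $\mathcal L_1$ alone would leave a term of order $\theta^2$ in $\mathrm{cov}(X)$. We cancel it by using slices of the tensor whose signs are known.

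Since $b$ is even, write $j=(j',j'')$, with each half consisting of $b/2$ indices. Let $\Delta=\{j:j'=j''\}$. Then $|\Delta|=\sqrt J$, and $\varepsilon_j=1$ on $\Delta$. Define
$$(\mathcal L_2\mathbf T)_i=\frac\tau{\mu\sqrt J}\sum_{j\in\Delta}T_jX_i^{(1)} .$$
We have $0\le\tau\le\theta^2$. The Cauchy–Schwarz inequality and (6.2) give
$$\|\mathcal L_2\|^2\le\frac{\tau^2}{\mu^2\sqrt J}\Big\|\sum_iF_iF_i^T\Big\|
\le\frac{C\theta^4\sqrt J\,(n+d\log d)}{\beta^2}=o(1),$$
by (5.5) and $\theta^2\sqrt J\le1$.

Apply (6.1) with $\mathcal L=\mathcal L_1-\mathcal L_2$, and call the resulting vectors $X_i^{(2)}$. Conditionally on all the variables drawn in Step 2, they have the same joint law as
$$X_i^{(2)}=t(Y_i)\,vv^TX_i^{(1)}+\xi_i ,$$
where the $\xi_i$ are independent standard Gaussian vectors.

Return $Y_i$ and $X_i=(X_i^{(1)}+X_i^{(2)})/\sqrt2$. Up to the $o(1)$ error of Step 2, these pairs are i.i.d. Given $Y_i=y$, the vector $X_i$ is centred Gaussian with covariance
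$$\tfrac12\{(I_d+t(y)vv^T)^2+I_d\}=I_d+g(y)vv^T .$$
This proves (a).

**Step 4. Comparison of densities for (b).** Apply (6.1) with $\mathcal L=\mathcal L_1$, and call the resulting vectors $X_i^{(k)}$. Up to the same $o(1)$ error, the tuples $(X_i^{(1)},\dots,X_i^{(k)},Y_i)$ are i.i.d.

For one tuple, write $Z_r=v^TX^{(r)}$, $\Pi=Z_1\cdots Z_{k-1}$ and $t=\theta w_\varepsilon(Y)$. Relative to the product of standard Gaussian and uniform measures, its density is
$$f=\exp(t\Pi Z_k-t^2\Pi^2/2).$$
Let $\psi$ denote clipping to $[-\log d,\log d]$, and put
$$\widetilde f=1+t\prod_{r=1}^k\psi(Z_r).$$
For large $d$, this is also a probability density, because $\psi$ is odd and $\theta\log^kd\to0$.

On the set $\{\max_r|Z_r|\le\log d\}$, both densities exceed $1/2$, and Taylor's formula gives
$$|f-\widetilde f|\le C\theta^2\log^{2k}d .$$
The complement has probability $O(e^{-(\log d)^2/8})$ under both laws. For $\widetilde f$, this follows from $\widetilde f\le2$. For $f$, the variables $Z_1,\dots,Z_{k-1}$ are standard normal, and when they are bounded by $\log d$, the conditional mean of $Z_k$ has absolute value at most one.

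The squared Hellinger distance is therefore at most
$$C\theta^4\log^{4k}d+Ce^{-(\log d)^2/8}=o(1/n).$$
Hence the two $n$-fold product laws are within total variation $o(1)$.

**Step 5. Conclusion.** Return $Y_i$ and $X_i=k^{-1/2}\sum_rX_i^{(r)}$. Under $\widetilde f$, each pair has density
$$\varphi_d(x)\{1+\theta w_\varepsilon(y)\phi_k(v^Tx)\},\qquad
\phi_k(z)=\mathbb E\Big[\prod_r\psi(Z_r)\ \Big|\ k^{-1/2}\sum_rZ_r=z\Big],$$
where the $Z_r$ in the expectation are independent standard normal variables. The bound on $\phi_k$ and its parity follow from this formula.

To compute $\mathbb E\phi_k(Z)Z^j$, expand $(\sum_rZ_r)^j$. Any monomial that omits a variable contributes zero, since $\mathbb E\psi(Z)=0$. For $j<k$, every monomial omits a variable. For $j=k$, only $Z_1\cdots Z_k$ remains, and
$$\mathbb E\phi_k(Z)Z^k=k!\,k^{-k/2}\{\mathbb EZ\psi(Z)\}^k\longrightarrow c_k .$$
This proves (b). $\square$
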